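# Blockwise Type II Wiretap Channels with Fixed Block Length: A Geometric-Mean Secrecy Threshold for Erasure and Binary Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a binary-input wiretap channel whose eavesdropper, in addition to her noisy observations, reads $k$ symbols of her choice in every block of $N$ symbols. Known results cover $N\to\infty$. We keep $N$ fixed and code across blocks.

For long blocks, the secrecy capacity is positive exactly when, for some input distribution, the squared maximal correlation of the main channel exceeds the arithmetic mean of the eavesdropper's over a block. We show that for every fixed $N$ it suffices to exceed the geometric mean. This condition is also necessary when either channel is an erasure channel, or when the main channel is a binary symmetric channel and the eavesdropper's channel is symmetric.

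We determine the secrecy capacity for all symmetric pairs when $k=N-1$, and for binary symmetric pairs near the threshold when $0<k<N$. For erasure pairs we determine it to within $1/N$. Finally, for fixed $\alpha=k/N$, the largest gain over the long-block capacity, among all binary-input pairs, is $(1+o(1))\sqrt{\alpha(1-\alpha)/(2\pi N)}$.

## I. Introduction

In the wiretap channel [1], [2], the eavesdropper sees the transmission through noise. In the wiretap channel of type II [3], she reads a fraction $\alpha$ of the transmitted symbols, at positions that she selects. The type II secrecy capacity was found in [4] for a noisy main channel, and in [5] when the eavesdropper also has noisy observations of the other symbols. Chou [6] introduced a blockwise version, in which the budget applies to each block separately, to model side-channel attacks. He constructed explicit codes that achieve the rate of [5] as the block length grows.

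In all these works, the window to which the budget applies grows with the code. In a side-channel attack, however, the window may be set by the hardware, as when a fixed number of probes is placed on a register [7]. We therefore ask what the secrecy capacity of Chou's model is when the block length $N$ is fixed and only the number of blocks grows.

One might expect that the set of channels with positive capacity approaches the known set as $N$ increases. This is false. Our contributions are the following.

(i) We give a sufficient condition for positive capacity that depends on $k$ and $N$ only through $k/N$. It replaces an arithmetic mean in the long-block condition by a geometric mean. We prove that it is necessary when either channel is an erasure channel, or when the main channel is a binary symmetric channel (BSC) and the eavesdropper's channel is symmetric.

(ii) We find the capacity for symmetric pairs when $k=N-1$, and for BSC pairs in a neighborhood of the threshold for all $0<k<N$. We find it to within $1/N$ for erasure pairs.

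(iii) For all binary-input pairs, we bound the gain over the long-block capacity and determine its worst-case asymptotics.

The codes for (i), and for the symmetric and BSC pairs in (ii), place one bit in the parity of each block. This idea appears in [1] and in masking [7], [8]. The main difficulty lies in the converses, which must hold for every joint distribution of the symbols in a block. Our tool is an exchange identity. It shows that an eavesdropper who places unequal noise levels at random positions can simulate equal noise levels with the same geometric mean.

Section III defines the model and reviews known results. Section IV states our results, and Section V describes the codes. The proofs are in Sections VI–VIII, and Section IX concludes.

## II. Notation

Entropies are in bits. We write $[N]\triangleq\{1,\dots,N\}$, $X^{1:N}\triangleq(X^i)_{i\in[N]}$, and $[x]^+\triangleq\max(0,x)$. The correlation of a bit $E$ is $\mathbb E(-1)^E$, and $\bar h(\rho)$ is the entropy of a bit with correlation $\rho$. All alphabets are finite.

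For $\rho\in[0,1]$, the channel $\mathrm{BSC}_\rho$ adds a bit with correlation $\rho$, so its crossover probability is $(1-\rho)/2$. The channel $\mathrm{BEC}_\rho$ delivers its input with probability $\rho$ and erases it otherwise. The identity channel is $\mathrm{Id}$. A binary-input channel is *useless* if its two rows are equal, and *noiseless* if they have disjoint supports.

A *symmetric* channel draws $R\in[0,1]$ independently of its input, and outputs $R$ together with the output of $\mathrm{BSC}_R$. Every binary-input output-symmetric channel is equivalent to one of this form. If $W$ is symmetric, then $W^{\oplus n}$ is the symmetric channel obtained by replacing $R$ with a product of $n$ independent copies of $R$.

For a binary-input channel $W$ and $p\in(0,1)$, define
$$
\chi_W(p)\triangleq p(1-p)\sum_y\frac{(W(y|1)-W(y|0))^2}{pW(y|1)+(1-p)W(y|0)},\qquad \eta_W\triangleq\sup_p\chi_W(p),
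$$
where the sum is over outputs that can occur. This is the squared maximal correlation between a Bernoulli$(p)$ input and the output. We have $\chi_{\mathrm{BEC}_\rho}\equiv\rho$ and, for symmetric $W$,
$$
\chi_W(p)=\mathbb E\left[\frac{4p(1-p)R^2}{1-(1-2p)^2R^2}\right],\qquad \eta_W=\chi_W(1/2)=\mathbb E R^2. \tag{1}
$$

## III. Model and known results

Consider a memoryless channel with input $X\in\{0,1\}$, main channel $W\triangleq p_{Y|X}$, and eavesdropper channel $V\triangleq p_{Z|X}$. Fix integers $0<k<N$, and set $m\triangleq N-k$ and $\alpha\triangleq k/N$.

A transmission consists of $B$ blocks of length $N$. In Block $b$, the eavesdropper observes $Z_b^{1:N}$ and the symbols $X_b^{1:N}[\mathcal A_b]$ indexed by a $k$-subset $\mathcal A_b$ of $[N]$. She chooses these sets before the transmission, with knowledge of the code. The legitimate users do not know them.

**Definition 1.** A rate is achievable if there is a sequence of codes with that asymptotic rate per channel use, each with a uniform message $M$, a stochastic encoder into $\{0,1\}^{NB}$, and a decoder with output $\widehat M$, such that
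$$
\mathbb P[\widehat M\ne M]\xrightarrow{B\to\infty}0,\qquad
\max_{\mathcal A_1,\dots,\mathcal A_B}I\big(M;(Z_b^{1:N},X_b^{1:N}[\mathcal A_b])_{b\in[B]}\big)\xrightarrow{B\to\infty}0 .
$$
The supremum of the achievable rates is denoted by $C(N,k)$.

This is the blockwise model of [6] with one eavesdropper state, with coding across blocks and with $N$ held fixed. We will use three known results.

**Theorem 1** ([2], [9]). *The strong secrecy capacity of a discrete memoryless wiretap channel $(W,V)$ is*
$$
C_s(W,V)\triangleq\max_{U-X-(Y,Z)}[I(U;Y)-I(U;Z)].
$$

**Theorem 2** ([4], [5]). *If the eavesdropper taps a fraction $a$ of the entire transmission, then the secrecy capacity is*
$$
C_\infty(a)\triangleq\max_{U-X-(Y,Z)}[I(U;Y)-aI(U;X)-(1-a)I(U;Z)].
$$

**Theorem 3** ([10, Theorem 6]). *Suppose that the main channel is a fixed discrete memoryless channel, and that the eavesdropper's channel varies arbitrarily in a finite family indexed by $s$. Then the strong secrecy capacity is*
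$$
\lim_{n\to\infty}\frac1n\sup_{p_{UX^{1:n}}}\Big[I(U;Y^{1:n})-\max_{s^{1:n}}I\big(U;Z^{1:n}(s^{1:n})\big)\Big].
$$

The codes in [10] use common randomness and are secure for each of its values. Since the main channel here has no state, one can fix a value whose error probability is at most the average.

We also use the following form of van Dijk's criterion for the less noisy order [11].

**Lemma 1.** *For binary-input channels, $C_s(W,V)=0$ if and only if $\chi_W\le\chi_V$ on $(0,1)$.*

*Proof.* Let $f(p)\triangleq I(X;Y)-I(X;Z)$ for a Bernoulli$(p)$ input. Then $I(U;Y)-I(U;Z)=f(p)-\mathbb E f(\mathbb P[X=1|U])$. Hence $C_s=0$ if and only if $f$ is convex. Finally, $f''(p)=(\chi_V(p)-\chi_W(p))/(p(1-p)\ln2)$. ∎

Apply Lemma 1 to the eavesdropper channel that uses $\mathrm{Id}$ with probability $a$, uses $V$ otherwise, and reveals its choice. This gives
$$
C_\infty(a)>0\iff \chi_W(p)>a+(1-a)\chi_V(p)\ \text{ for some }p. \tag{2}
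$$

The codes of [6] achieve $C_\infty(\alpha)$ as $N\to\infty$. For fixed $N$, our model is an arbitrarily varying wiretap channel with input alphabet $\{0,1\}^N$. Theorem 3 and the bounds of [12] therefore apply, but they leave an optimization over distributions on whole blocks. We are not aware of an earlier evaluation of that optimization for a noisy memoryless main channel. The case where both receivers see fixed numbers of symbols is solved with maximum distance separable codes in [13].

## IV. Statement of main results

**Theorem 4.** *Let $0<k<N$. For all binary-input $W$ and $V$, we have $C(N,k)>0$ if*
$$
\chi_W(p)>\chi_V(p)^{1-\alpha}\ \text{ for some }p\in(0,1). \tag{3}
$$
*Condition (3) is also necessary in each of the following cases:*

*(a) $V$ is an erasure channel, possibly useless;*

*(b) $W$ is an erasure channel;*

*(c) $W$ is a BSC and $V$ is symmetric.*

The right-hand sides of (2), with $a=\alpha$, and of (3) are the arithmetic and geometric means of $k$ copies of $1$ and $m$ copies of $\chi_V(p)$.

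**Theorem 5.** *Let $0<k<N$.*

*(a) If $W$ and $V$ are symmetric, then*
$$
C(N,N-1)=\tfrac1N\,C_s(W^{\oplus N},V).
$$

*(b) Let $V=\mathrm{BSC}_\zeta$ with $0<\zeta<1$. There exists $\epsilon=\epsilon(N,k,\zeta)>0$ such that, if $W=\mathrm{BSC}_\rho$ and $\rho\le\zeta^{1-\alpha}+\epsilon$, then*
$$
C(N,k)=\tfrac1N\big[\bar h(\zeta^{N-k})-\bar h(\rho^N)\big]^+ .
$$

*(c) Let $W=\mathrm{BEC}_\rho$ and $V=\mathrm{BEC}_\zeta$. With $S\sim\mathrm{Bin}(N,\rho)$ and $K\sim k+\mathrm{Bin}(m,\zeta)$, define*
$$
\Lambda\triangleq\max_{r\in\{0,\dots,N\}}\big(\mathbb E[S-r]^+-\mathbb E[K-r]^+\big).
$$
*Then $\Lambda-1\le NC(N,k)\le\Lambda$. The upper bound is attained if some maximizer lies in $\{0,1,N-1,N\}$, and in particular if $N\le3$.*

For example, let $V$ be useless and let $W$ be a BSC with crossover probability $0.15$. An eavesdropper who taps half of the transmission reduces the capacity to zero, by (2). If she taps one symbol of every pair, the capacity is $(1-\bar h(0.49))/2\approx0.090$.

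**Theorem 6.** *Let $W$ and $V$ have binary inputs, let $0<k<N$, and let $K_a\sim\mathrm{Bin}(N,a)$.*

*(a) For every $a\in[0,1]$,*
$$
C_\infty(\alpha)\le C(N,k)\le C_\infty(a)+\tfrac1N\mathbb E[K_a-k]^+ . \tag{4}
$$
*The supremum of $C(N,k)-C_\infty(\alpha)$ over all pairs $(W,V)$ is within $1/N$ of $\mathbb E[K_\alpha-k]^+/N$. For fixed $\alpha$, it is thus $(1+o(1))\sqrt{\alpha(1-\alpha)/(2\pi N)}$.*

*(b) If $V$ is useless and $W$ is neither useless nor noiseless, then $C(N,k)>C_\infty(\alpha)$.*

*(c) For fixed $(W,V)$, the difference $C(N,\lfloor aN\rfloor)-C_\infty(a)$ is $o(N^{-1/2})$ for all but countably many $a\in(0,1)$. It is $O(N^{-1}\log N)$ for almost every $a$.*

**Corollary 1.** *Assume case (a) or (c) of Theorem 4. Fix a rational $\alpha\in(0,1)$, and let $N$ range over the positive integers for which $\alpha N$ is an integer.*

*(i) If $\eta_W\le\eta_V^{1-\alpha}$, then $C(N,\alpha N)=0$ for every $N$.*

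*(ii) If $\eta_V^{1-\alpha}<\eta_W<\alpha+(1-\alpha)\eta_V$, then $C_\infty(\alpha)=0$, whereas $C(N,\alpha N)$ is positive for every $N$ and equals $2^{-\Theta(N)}$.*

*(iii) If $\eta_W>\alpha+(1-\alpha)\eta_V$, then $C(N,\alpha N)\to C_\infty(\alpha)>0$.*

**Remark 1.** Condition (3) is not necessary for all symmetric pairs. Take $N=2$, $k=1$, and $V=\mathrm{BSC}_{1/2}$. Let $W$ be symmetric with $R^2$ uniform on $\{0,4/5\}$. With $\omega\triangleq4p(1-p)$, (1) gives
$$
\chi_W=\frac{2\omega}{1+4\omega},\qquad \chi_V=\frac{\omega}{3+\omega},\qquad \chi_{W^{\oplus2}}=\frac{4\omega}{9+16\omega}.
$$
Since $1-4\omega+12\omega^2>0$, we have $\chi_W^2\le\chi_V$, so (3) fails. However, $\chi_{W^{\oplus2}}>\chi_V$ for $\omega<1/4$. Hence $C(2,1)>0$ by Theorem 5(a) and Lemma 1.

## V. Coding scheme

### A. Reduction to one block

Let $\mathcal A$ be a uniformly random $k$-subset of $[N]$, independent of all other variables. Define $O^i\triangleq(1,X^i)$ for $i\in\mathcal A$, and $O^i\triangleq(0,Z^i)$ otherwise. We omit $Z^i$ at tapped positions because the eavesdropper can simulate it from $X^i$.

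**Lemma 2.** *We have*
$$
NC(N,k)=\max_{p_{UX^{1:N}}}\big[I(U;Y^{1:N})-I(U;O^{1:N})\big].
$$

*Proof.* See Appendix A. ∎

### B. Parity prefixing

Fix $p\in(0,1)$ and $\delta\in(0,1]$. Let $q$ be the Bernoulli$(p)$ distribution, $\phi(x)\triangleq(x-p)/\sqrt{p(1-p)}$, and $L\triangleq\max_x|\phi(x)|$. The prefix channel maps $u\in\{-1,1\}$ to a block with distribution
$$
p(x^{1:N}|u)\triangleq\Big(1+u\,\delta L^{-N}\prod_{i}\phi(x^i)\Big)\prod_i q(x^i). \tag{5}
$$
For $p=1/2$ and $\delta=1$, the block is uniform among the words whose parity is specified by $u$.

**Lemma 3.** *For all binary-input $W$ and $V$,*
$$
NC(N,k)\ge\frac{\delta^2L^{-2N}}{2\ln2}\Big[\chi_W(p)^N-(1+\delta^2)\chi_V(p)^m\Big]. \tag{6}
$$
*If $W$ and $V$ are symmetric, then also*
$$
NC(N,k)\ge C_s(W^{\oplus N},V^{\oplus m}). \tag{7}
$$

*Proof.* Let $U$ be uniform, and send the $i$th symbol through a channel $W_i$. Let $\psi_i(y)\triangleq\mathbb E[\phi(X)|Y=y]$, computed for $X\sim q$ and the channel $W_i$. Then $\mathbb E\psi_i^2=\chi_{W_i}(p)$.

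Without conditioning on $U$, the outputs are independent. Conditioning on $U=u$ multiplies their distribution by $1+u\Theta$, where $\Theta\triangleq\delta L^{-N}\prod_i\psi_i$ satisfies $|\Theta|\le\delta$. The mutual information with $U$ is therefore $\mathbb E[1-\bar h(\Theta)]$. The power series of $1-\bar h$ gives
$$
t^2\le 2\ln2\,(1-\bar h(t))\le t^2+t^4\qquad\text{for }|t|\le1 .
$$
Also, $\mathbb E\Theta^2=\delta^2L^{-2N}\prod_i\chi_{W_i}(p)$ and $\chi_{\mathrm{Id}}=1$. Hence (6) follows from Lemma 2.

Now take $p=1/2$, $\delta=1$, and symmetric channels. Given their correlations $R_i$ and $U=u$, the output word $y^{1:N}$ has probability $2^{-N}(1+u\prod_iR_i\phi(y^i))$. The pair $(\prod_iR_i,\prod_i\phi(y^i))$ is thus a sufficient statistic. The induced channels are equivalent to $W^{\oplus N}$ and $V^{\oplus m}$, and Lemma 2 gives (7). ∎

**Remark 2.** The distribution (5) is invariant under permutations of the block. The induced eavesdropper channel is therefore the same for every tapped set, up to a relabeling of its outputs. We obtain an ordinary binary-input wiretap channel, for which [6, Theorem 7] provides explicit capacity-achieving codes. Hence a positive rate under (3), and the capacities in Theorem 5(a) and (b), are achieved by explicit codes.

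## VI. Proof of Theorem 4

Condition (3) says that $\chi_W(p)^N>\chi_V(p)^m$. Its sufficiency follows from (6) with $\delta$ small. We now prove the converse.

### A. Randomly placed channels

Fix a distribution $p_{UX^{1:N}}$. For binary-input channels $W_1,\dots,W_N$ and a permutation $\sigma$ of $[N]$, send each $X^i$ independently through $W_{\sigma(i)}$. Let $J(W_1,\dots,W_N)$ be the mutual information between $U$ and the outputs, averaged over all $\sigma$. Writing $W^{(n)}$ for $n$ copies of $W$, we have
$$
I(U;Y^{1:N})=J(W^{(N)}),\qquad I(U;O^{1:N})=J(\mathrm{Id}^{(k)},V^{(m)}).
$$
Replacing one channel gives
$$
J(W_1,W_2,\dots,W_N)-J(W_1',W_2,\dots,W_N)\le C_s(W_1,W_1'). \tag{8}
$$
To see this, fix $\sigma$, apply the chain rule, and condition on the other $N-1$ outputs. Each conditional difference is one of those maximized in Theorem 1.

### B. The exchange identity

Let $(T_\rho)$ be either the family $(\mathrm{BSC}_\rho)$ or the family $(\mathrm{BEC}_\rho)$. For $\gamma\in[0,1]$, define a channel $Q_\gamma$ on pairs of outputs as follows.

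- For BSCs, $Q_\gamma$ flips both bits with probability $(1-\gamma)/2$.
- For erasure channels, if exactly one symbol is unerased, then $Q_\gamma$ erases it with probability $1-\gamma$.

In all other events the pair is unchanged.

**Lemma 4.** *Let $0\le\rho_2<\rho_1\le1$, and let $\rho_1',\rho_2'\in[\rho_2,\rho_1]$ satisfy $\rho_1'\rho_2'=\rho_1\rho_2$. There exist $\theta,\gamma\in[0,1]$ such that*
$$
T_{\rho_1'}\otimes T_{\rho_2'}=Q_\gamma\circ\big(\theta\,T_{\rho_1}\otimes T_{\rho_2}+(1-\theta)\,T_{\rho_2}\otimes T_{\rho_1}\big). \tag{9}
$$
*If $\rho_1',\rho_2'\in(\rho_2,\rho_1)$, then we can take $\theta>0$ and $\gamma<1$.*

*Proof.* Let $c\triangleq0$ for BSCs and $c\triangleq\rho_1\rho_2$ for erasure channels. Set $x_i\triangleq\rho_i-c$ and $x_i'\triangleq\rho_i'-c$. Then $0\le x_2\le x_i'\le x_1$ and $x_1>0$.

In both cases, the noise on a pair is determined by three numbers. For BSCs, these are the correlations of the first noise bit, of the second, and of their sum. For erasures, they are the probabilities of delivering only the first symbol, only the second, and both.

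The channel $T_{\rho_1}\otimes T_{\rho_2}$ has the triple $(x_1,x_2,\rho_1\rho_2)$. Mixing channels averages their triples. The channel $Q_\gamma$ multiplies the first two entries by $\gamma$ and preserves the third. It thus suffices to solve
$$
(x_1',x_2')=\gamma\big(\theta(x_1,x_2)+(1-\theta)(x_2,x_1)\big). \tag{10}
$$
Because the two products are equal,
$$
0\le(\rho_1-\rho_1')(\rho_1-\rho_2')=\rho_1(\rho_1+\rho_2-\rho_1'-\rho_2').
$$
Hence $\gamma\triangleq(x_1'+x_2')/(x_1+x_2)$ is at most $1$. If $\gamma=0$, any $\theta$ works.

Otherwise, the inequalities $x_1'x_2\le x_1x_2'$ and $x_1'x_1\ge x_2x_2'$ show that $x_1'/\gamma\in[x_2,x_1]$. Choose $\theta$ to satisfy the first coordinate of (10). The second coordinate then holds by the choice of $\gamma$. If $\rho_1',\rho_2'\in(\rho_2,\rho_1)$, all these inequalities are strict, which gives $\gamma<1$ and $\theta>0$. ∎

We call the replacement of $(\rho_1,\rho_2)$ by $(\rho_1',\rho_2')$ an *exchange*. It is *strict* if $\rho_1',\rho_2'\in(\rho_2,\rho_1)$.

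**Lemma 5.** *An exchange on two coordinates does not increase $J(T_{\rho_1},\dots,T_{\rho_N})$. Consequently, with $P\triangleq\prod_i\rho_i$ and $g\triangleq P^{1/N}$,*
$$
J(T_g^{(N)})\le J(T_{\rho_1},\dots,T_{\rho_N})\le J(\mathrm{Id}^{(N-1)},T_P). \tag{11}
$$

*Proof.* For each placement $\sigma$, apply (9), the data processing inequality, and the convexity of mutual information in the channel. After averaging over $\sigma$, both terms of the mixture give the original value of $J$. This proves the first claim.

The left inequality in (11) is trivial if $g=0$. Otherwise, a nonconstant vector has coordinates $\rho_i>g>\rho_j$, which we exchange for $g$ and $\rho_i\rho_j/g$. At most $N-1$ such steps lead to the constant vector.

For the right inequality, note that any pair $(\rho_i,\rho_j)$ is equal to $(1,\rho_i\rho_j)$ or is obtained from it by an exchange. Apply this $N-1$ times. ∎

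For erasure channels, Lemma 5 also follows from known stochastic comparisons of sums of Bernoulli variables [14], [15], in which the geometric mean already appears. We do not know an earlier statement for BSCs.

### C. Converse

Suppose that (3) fails. We claim that, for one of the two families and some $\zeta\in[0,1]$,
$$
\chi_W\le\chi_{T_g}\quad\text{and}\quad\chi_{T_\zeta}\le\chi_V,\qquad\text{where }g\triangleq\zeta^{m/N}. \tag{12}
$$
In case (a), take $T_\zeta=V$. In case (b), take $T_g=W$.

In case (c), use BSCs and take $\zeta\triangleq\sqrt{\eta_V}$. The expression inside the expectation in (1) is increasing and convex in $R^2$. Jensen's inequality gives $\chi_{T_\zeta}\le\chi_V$, an extremal property of the BSC known from [16]. If $W=\mathrm{BSC}_\rho$, the failure of (3) at $p=1/2$ gives $\rho\le g$. Hence $\chi_W\le\chi_{T_g}$.

For every $p_{UX^{1:N}}$, we now have
$$
J(W^{(N)})\overset{(a)}{\le}J(T_g^{(N)})\overset{(b)}{\le}J(\mathrm{Id}^{(k)},T_\zeta^{(m)})\overset{(c)}{\le}J(\mathrm{Id}^{(k)},V^{(m)}),
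$$
where $(a)$ and $(c)$ hold by (8), (12), and Lemma 1, and $(b)$ holds by (11). Lemma 2 gives $C(N,k)=0$. ∎

## VII. Proof of Theorem 5

### A. One untapped symbol per block

The lower bound is (7) with $m=1$. For the converse, let $R_1,\dots,R_N$ be the independent correlations drawn by $W$ in one block. Then
$$
\begin{aligned}
I(U;Y^{1:N})&\overset{(a)}{=}\mathbb E\,J(\mathrm{BSC}_{R_1},\dots,\mathrm{BSC}_{R_N})\\
&\overset{(b)}{\le}\mathbb E\,J(\mathrm{Id}^{(N-1)},\mathrm{BSC}_{R_1\cdots R_N})\\
&=J(\mathrm{Id}^{(N-1)},W^{\oplus N})\\
&\overset{(c)}{\le}I(U;O^{1:N})+C_s(W^{\oplus N},V),
\end{aligned}
$$
where $(a)$ holds because the $R_i$ are exchangeable, revealed to the receiver, and independent of $(U,X^{1:N})$, $(b)$ holds by (11), and $(c)$ holds by (8). Lemma 2 completes the proof.

### B. Binary symmetric channels near the threshold

Let $g\triangleq\zeta^{m/N}$. For $\rho\le g$ the claim follows from Theorem 4, so assume $\rho>g$. The lower bound follows from (7) with a uniform input. For the converse, we give the eavesdropper one extra bit per block and show that she can then simulate the main channel.

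For a $k$-subset $A$, let $\mu_A$ be the distribution of a word that is zero on $A$ and has independent bits of correlation $\zeta$ elsewhere. Let $*$ denote convolution on $\{0,1\}^N$.

**Lemma 6.** *There exist distributions $\kappa_A$, each with support equal to the set of all even-weight words, such that $\mathbb E[\kappa_{\mathcal A}*\mu_{\mathcal A}]$ is the distribution of $N$ independent bits of correlation $g$.*

*Proof.* See Appendix B. ∎

*The extra bit.* The observation $O^{1:N}$ is equivalent to $(\mathcal A,X^{1:N}\oplus E)$, where $E\sim\mu_{\mathcal A}$ given $\mathcal A$. The parity $\Pi$ of $E$ has correlation $\zeta^m$ and is independent of $\mathcal A$.

Let $D$ and $D'$ be independent bits with correlations $\zeta^m/\rho^N$ and $\rho^N$. Their sum has the distribution of $\Pi$. We can therefore construct them so that $D\oplus D'=\Pi$, and so that they are conditionally independent of $(U,X^{1:N},\mathcal A,E)$ given $\Pi$.

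*The simulation.* Given $(\mathcal A,D)$, draw a word $F$ as follows. If $D=1$, then $F$ is uniform on the odd-weight words. If $D=0$, then $F\sim\kappa'_{\mathcal A}$, for distributions $\kappa'_A$ on the even-weight words. We choose the $\kappa'_A$ so that $E\oplus F$ has independent bits of correlation $\rho$.

For a measure $\nu$ and a set $\mathcal S\subseteq[N]$, write $\hat\nu(\mathcal S)\triangleq\sum_e\nu(e)(-1)^{\sum_{i\in\mathcal S}e^i}$. We need the coefficient of $E\oplus F$ at each $\mathcal S$ to be $\rho^{|\mathcal S|}$. This holds for $\mathcal S=\emptyset$. It holds for $\mathcal S=[N]$ because the parity of $E\oplus F$ is $D'$.

At every other $\mathcal S$, the uniform distribution on odd-weight words has coefficient zero. With $\mu_{A,0}(e)\triangleq\mathbb P[E=e,D=0|\mathcal A=A]$, the remaining conditions are
$$
\mathbb E\big[\hat\kappa'_{\mathcal A}(\mathcal S)\,\hat\mu_{\mathcal A,0}(\mathcal S)\big]=\rho^{|\mathcal S|},\qquad\mathcal S\ne\emptyset,[N]. \tag{13}
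$$

A signed measure of total mass one on the even-weight words has one free coefficient $\hat\kappa'_A(\mathcal S)=\hat\kappa'_A(\mathcal S^c)$ for each pair $\{\mathcal S,\mathcal S^c\}\ne\{\emptyset,[N]\}$. Thus (13) splits into systems of two linear equations, one system for each such pair.

At $\rho=g$, we have $D=0$ almost surely, and Lemma 6 provides a solution. Up to a common factor, the two coefficient rows are then
$$
\big(\zeta^{|\mathcal S\setminus A|}\big)_A\quad\text{and}\quad\big(\zeta^{m-|\mathcal S\setminus A|}\big)_A .
$$
Since $0<k<N$ and $\mathcal S\ne\emptyset,[N]$, the number $|\mathcal S\setminus A|$ is not constant in $A$. As $0<\zeta<1$, the rows are linearly independent.

The coefficients of (13) are continuous in $\rho$. Hence, for $\rho$ close to $g$, there is a solution $(\kappa'_A)$ close to $(\kappa_A)$. Each $\kappa_A$ is strictly positive on the even-weight words, so each $\kappa'_A$ is a probability distribution when $\rho-g$ is small enough.

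*The bound.* For such $\rho$,
$$
\begin{aligned}
I(U;Y^{1:N})-I(U;O^{1:N})&\overset{(a)}{\le}I(U;D|O^{1:N})\\
&\le H(D)-H(D|U,X^{1:N},O^{1:N})\\
&\overset{(b)}{=}I(D;\Pi)\\
&\overset{(c)}{=}\bar h(\zeta^m)-\bar h(\rho^N),
\end{aligned}
$$
where $(a)$ holds because $X^{1:N}\oplus E\oplus F$ simulates $Y^{1:N}$ from $(O^{1:N},D)$, $(b)$ holds because $(X^{1:N},O^{1:N})$ determines $\Pi$ and by the construction of $D$, and $(c)$ holds because $H(\Pi|D)=H(D')$. Lemma 2 completes the proof.

### C. Erasure channels

Let $I_j$ be the average of $I(U;X^{1:N}[\mathcal S])$ over the $j$-subsets $\mathcal S$. Then $I_0=0$ and $0\le I_j-I_{j-1}\le1$. With $d_j\triangleq\mathbb P[S\ge j]-\mathbb P[K\ge j]$,
$$
I(U;Y^{1:N})-I(U;O^{1:N})=\sum_{j=1}^N(I_j-I_{j-1})d_j\le\sum_{j=1}^N[d_j]^+ .
$$

We show that the last sum is $\Lambda$. By continuity, we may assume $\rho,\zeta\in(0,1)$. For $k\le j\le N$, the ratio $\mathbb P[S=j]/\mathbb P[K=j]$ has the form $c\,x^j(j-k)!/j!$, which is log-convex in $j$. So the set of $j$ with $\mathbb P[S=j]<\mathbb P[K=j]$ is an interval.

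The sequence $(d_j)$ is therefore first nonincreasing, then increasing, then nonincreasing, with $d_0=d_{N+1}=0$. For some $r$, it is thus nonpositive for $j\le r$ and nonnegative for $j>r$. Since $\sum_{j>r}d_j=\mathbb E[S-r]^+-\mathbb E[K-r]^+$ for every $r$, the upper bound follows.

For the lower bound we use coset coding as in [3]. Let $r$ be a maximizer and let $G$ be a binary $r\times N$ matrix. Let $X^{1:N}$ be uniform, and let $U$ be its coset modulo the row space of $G$. Then
$$
I(U;X^{1:N}[\mathcal S])=[|\mathcal S|-r]^++t_{\mathcal S},\qquad t_{\mathcal S}\triangleq\min(|\mathcal S|,r)-\operatorname{rank}G_{\mathcal S}\ge0,
$$
where $G_{\mathcal S}$ consists of the columns indexed by $\mathcal S$.

For uniformly random $G$, counting kernel vectors on the shorter side of $G_{\mathcal S}$ gives $\mathbb E2^{t_{\mathcal S}}\le2$. Hence $\mathbb Et_{\mathcal S}\le1$, and some $G$ achieves at least $\Lambda-1$ in Lemma 2.

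For $r=0,1,N-1,N$, use the zero code, the repetition code, the even-weight code, and the whole space, respectively. Then every $t_{\mathcal S}$ vanishes and $\Lambda$ is achieved. ∎

## VIII. Proof of Theorem 6

### A. Sampling one position at a time

The following lemma adapts the telescoping argument of [2] to dependent taps.

**Lemma 7.** *Define $O^{1:N}$ as in Section V-A from any random set $\mathcal A$ that is independent of all other variables. Let $\alpha_i\triangleq\mathbb P[i\in\mathcal A\,|\,\mathcal A\cap[i-1]]$. Then*
$$
I(U;Y^{1:N})-I(U;O^{1:N})\le\sum_{i=1}^N\mathbb E\,C_\infty(\alpha_i).
$$

*Proof.* Let $\Gamma_i\triangleq(O^{1:i-1},Y^{i+1:N})$. The left-hand side equals
$$
\sum_i\big[I(U;\Gamma_i,Y^i)-I(U;\Gamma_i,O^i)\big]=\sum_i\big[I(U;Y^i|\Gamma_i)-I(U;O^i|\Gamma_i)\big].
$$
The variable $\Gamma_i$ determines $\alpha_i$. Given $\Gamma_i$, position $i$ is tapped with probability $\alpha_i$, independently of $(U,X^i)$, and the channels at position $i$ are still $W$ and $V$. Each conditional difference is thus at most $C_\infty(\alpha_i)$. ∎

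### B. The largest gain

The lower bound in (4) follows from Lemma 2 with $N$ independent copies of an optimal pair $(U,X)$ for $C_\infty(\alpha)$.

For the upper bound, let $J_j\triangleq J(\mathrm{Id}^{(j)},V^{(N-j)})$, so that $0\le J_{j+1}-J_j\le1$. Lemma 7, applied to independent taps of probability $a$, gives
$$
I(U;Y^{1:N})-\mathbb EJ_{K_a}\le NC_\infty(a).
$$
Moreover, $\mathbb EJ_{K_a}-J_k\le\mathbb E[K_a-k]^+$. Adding these inequalities proves (4).

Taking $a=\alpha$ bounds every gain by $\mathbb E[K_\alpha-k]^+/N$. Conversely, let $W=\mathrm{BEC}_\alpha$ and let $V$ be useless. Then $C_\infty(\alpha)=0$ by (2), and Theorem 5(c) with $r=k$ gives $NC(N,k)\ge\mathbb E[K_\alpha-k]^+-1$. The asymptotic value follows from the central limit theorem and uniform integrability. This proves part (a).

### C. Strict gain

Take an optimal pair $(U,X)$ for $C_\infty(\alpha)$. If $C_\infty(\alpha)=0$, choose $U$ constant and $X$ uniform. Then $N$ independent copies give the value $NC_\infty(\alpha)$ in Lemma 2. We improve on it in two cases.

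Suppose first that some value $u$ of positive probability has $p\triangleq\mathbb P[X=1|U=u]\in(0,1)$. On the event $U^{1:N}=(u,\dots,u)$, append a uniform sign to the auxiliary variable and draw the block from (5). This preserves the distribution of $(U^{1:N},X^{1:N})$. By the computation in Lemma 3, the eavesdropper learns nothing about the sign, since $\chi_V=0$. The receiver learns a positive amount, since $\chi_W(p)>0$.

Otherwise $X$ is a function of $U$, and we may take $U=X$ with $X$ nonconstant. Let $U'$ be $X^{1:N}$ with the all-zero and all-one words merged into one value. Since $k\ge1$ and $W$ is not noiseless,
$$
I(X^{1:N};O^{1:N}|U')=H(X^{1:N}|U')>I(X^{1:N};Y^{1:N}|U').
$$
By the chain rule, replacing the auxiliary variable $X^{1:N}$ with $U'$ strictly increases the objective. This proves part (b).

### D. The gain for a fixed pair of channels

The function $C_\infty$ is a maximum of affine functions with slopes in $[-1,0]$. It is therefore convex, nonincreasing, and $1$-Lipschitz. By (4), the difference in part (c) is nonnegative.

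Outside a countable set of points $a$, the function $C_\infty$ is differentiable. At such a point, for every $\epsilon>0$ there is a constant $c\ge0$ such that, for all $x\in[0,1]$,
$$
C_\infty(x)\le C_\infty(a)+C_\infty'(a)(x-a)+\epsilon|x-a|+c(x-a)^2 . \tag{14}
$$
A convex function has a second-order Taylor expansion at almost every point. At those points, (14) holds with $\epsilon=0$.

Apply Lemma 7 to a uniform $k$-subset, with $k=\lfloor aN\rfloor$. Then $\alpha_i$ is the fraction of tapped positions among the last $n\triangleq N-i+1$. By the hypergeometric formulas, it has mean $k/N$ and variance at most $1/(4n)$. Hence $\mathbb E(\alpha_i-a)^2\le2/n$. Summing (14) over $i$ gives
$$
C(N,\lfloor aN\rfloor)-C_\infty(a)\le\frac1N+\frac{2\sqrt2\,\epsilon}{\sqrt N}+\frac{2c(1+\ln N)}N .
$$
This proves part (c). ∎

### E. Proof of Corollary 1

In cases (a) and (c), Section VI shows that $C(N,\alpha N)>0$ if and only if $\eta_W>\eta_V^{1-\alpha}$.

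Similarly, $C_\infty(a)>0$ if and only if $\eta_W>a+(1-a)\eta_V$. In case (a), this is immediate from (2). In case (c), apply the Jensen argument of Section VI-C to the symmetric channel that uses $\mathrm{Id}$ with probability $a$ and $V$ otherwise. Together with (4), these two facts prove everything except the rate of decay in (ii).

For that rate, choose $a<\alpha$ with $C_\infty(a)=0$. Then (4) and Hoeffding's inequality give $C(N,\alpha N)\le e^{-2N(\alpha-a)^2}$. Conversely, (6) with $\delta=1$ and a fixed $p$ satisfying (3) gives $C(N,\alpha N)\ge2^{-O(N)}$. ∎

## IX. Concluding remarks

At every fixed block length, a blockwise tapping budget permits secrecy on channels for which a global budget does not. For the channels in Theorem 4, the exact threshold is a geometric mean. In the additional region described by Corollary 1, the capacity decays exponentially with $N$, so the gain matters most for short blocks.

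Several questions remain open. We have no closed-form positivity criterion for all binary-input pairs, and Remark 1 shows that (3) is not one. The neighborhood in Theorem 5(b) comes from a continuity argument, and we have not estimated its size. Finally, we do not know whether the bounds of Theorem 6(c) are tight for a fixed pair of channels.

## Appendix A: Proof of Lemma 2

For the converse, draw $\mathcal A_1,\dots,\mathcal A_B$ independently and uniformly, and reveal them to the eavesdropper. The resulting leakage is an average of the leakages in Definition 1. The code is therefore secure for the memoryless wiretap channel $X^{1:N}\to(Y^{1:N},O^{1:N})$, and Theorem 1 applies.

For achievability, apply Theorem 3 with blocks as letters and tapped sets as states. Take $n$ independent copies $(U_b,X_b^{1:N})$ of an optimal pair. Apply one uniformly random permutation $\sigma$ to the coordinates of all $n$ blocks, and let $\widetilde U\triangleq(\sigma,U_1,\dots,U_n)$.

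The receiver's information about $\widetilde U$ is at least its value conditioned on $\sigma$, which is $nI(U;Y^{1:N})$. For any fixed tapped sets, the blocks are independent given $\sigma$, and each $\sigma^{-1}(\mathcal A_b)$ is a uniform $k$-subset. The eavesdropper's information is therefore at most $\log N!+nI(U;O^{1:N})$. Divide by $n$ and let $n\to\infty$. ∎

## Appendix B: Proof of Lemma 6

For a vector $\boldsymbol\rho$ of correlations, let $\mu_{\boldsymbol\rho}$ be the corresponding product distribution. By (9), an exchange at positions $i,j$ gives
$$
\mu_{\boldsymbol\rho'}=\lambda_{ij}*\big(\theta\mu_{\boldsymbol\rho}+(1-\theta)\tau\mu_{\boldsymbol\rho}\big). \tag{15}
$$
Here $\tau$ transposes $i$ and $j$, and $\lambda_{ij}$ is supported on the zero word and the word with support $\{i,j\}$. For a strict exchange, $\theta>0$ and both words have positive probability.

Start from $\mu_{A_0}$ for a fixed $k$-subset $A_0$. Choose a spanning tree of the complete bipartite graph between $A_0$ and its complement. Make a strict exchange along each edge of the tree. Take these exchanges small enough that every correlation in $A_0$ stays larger than every correlation outside $A_0$. Then continue as in Lemma 5 until all correlations equal $g$.

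By induction on (15), the distribution at each stage has the form $\sum_A\nu_A*\mu_A$. The $\nu_A$ are nonnegative measures on the even-weight words, and their masses sum to one.

After the exchanges along the tree, $\nu_{A_0}$ dominates a positive multiple of the convolution of the $\lambda_{ij}$ over the edges of the tree. The words supported on these edges span the even-weight words, so $\nu_{A_0}$ is positive on every even-weight word. At each later stage, some $\nu_A$ retains this property, because transpositions and convolutions with $\lambda_{ij}$ preserve it.

The final distribution is invariant under permutations. Average its representation over all permutations $\sigma$, and set
$$
\kappa_A\triangleq\binom Nk\frac1{N!}\sum_\sigma\sigma\nu_{\sigma^{-1}(A)} .
$$
Each $\kappa_A$ has mass one and is positive on every even-weight word, and $\mathbb E[\kappa_{\mathcal A}*\mu_{\mathcal A}]$ is the final distribution. ∎
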